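# WORST-CASE COMPLEXITY OF THE POLAK-RIBIÈRE-POLYAK CONJUGATE GRADIENT METHOD WITH ARMIJO-TYPE LINE SEARCHES FOR NONCONVEX UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Wei, Li and Qi proved that the Polak-Ribière-Polyak method with their Armijo-type line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We prove an explicit rate for the same algorithm, assuming only that the objective is bounded below and that its gradient has a concave modulus of continuity. For $\nu$-Hölder gradients, reaching $\|g_k\|\le\epsilon$ takes $\Theta(\epsilon^{-2/\nu})$ iterations in the worst case, and $\Theta(\epsilon^{-4/\nu})$ trial steps if the initial steps stay in a compact subset of $(0,\infty)$. The lower bounds let the dimension grow, and for $\nu=1$ they need a sufficiently large Lipschitz constant. For globally Hölder gradients, a change in the line search alone gives $O(\epsilon^{-1-1/\nu})$ iterations and, for $\nu=1$, the optimal $O(\epsilon^{-2})$ evaluations. Under the original assumptions and the Kurdyka-Łojasiewicz property, the iterates of the original algorithm converge to a stationary point.

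## 1. INTRODUCTION

Conjugate gradient (CG) methods store only a few vectors, and for this reason they are widely used on large instances of the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}.\tag{1.1}$$

Throughout, $f$ is continuously differentiable and $g=\nabla f$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Polak-Ribière-Polyak (PRP) method [13, 14], without restarts or truncation, is

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\tag{1.2}$$

where

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.\tag{1.3}$$

On nonconvex functions its behavior depends on the line search. Powell showed that with exact searches the method converges if $s_k\to0$ [15], but can cycle otherwise [16]. Gilbert and Nocedal [7] proved convergence after replacing $\beta_k$ by $\max\{\beta_k,0\}$, under the Wolfe conditions and the sufficient descent condition

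$$g_k^Td_k\le-c\|g_k\|^2.\tag{1.4}$$

Grippo and Lucidi [8] kept (1.3) and designed a line search for which every limit point is stationary. Other convergent implementations are given in [5, 9, 19, 20].

Wei, Li and Qi [17] proposed the following search. For a trial step $t>0$, put

$$s=td_k,\qquad g^+=g(x_k+s),\qquad y=g^+-g_k,\qquad d^+=-g^++\frac{(g^+)^Ty}{\|g_k\|^2}d_k .$$

**The Armijo-type line search (ATLS).** Fix $\alpha\in[0,1/2)$, $c,\rho\in(0,1)$ and $\mu>0$. Given an initial step $\phi_k>0$, let $t_k=\rho^{j_k}\phi_k$ be the first of $\phi_k,\rho\phi_k,\rho^2\phi_k,\dots$ for which

$$f(x_k+s)-f(x_k)\le\alpha g_k^Ts-\frac\mu2\|s\|^2\tag{1.5}$$

and

$$(g^+)^Td^+\le-c\|g^+\|^2.\tag{1.6}$$

Their main result [17, Theorem 3.4] is that

$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.7}$$

if the initial level set is bounded and $g$ is Lipschitz continuous on it. The proof is by contradiction and gives no rate.

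The nonconvex complexity bounds for CG methods that we know rely on control of each individual direction. Bounds of order $\epsilon^{-2}$ are obtained with restarts in [4, 11, 12]. The basic search of [8] caps the step so that $\|d_k\|=O(\|g_k\|)$ for Lipschitz gradients, and a bound of the same order then follows by the standard argument. Li, Ni and Zhang [10] prove convergence for non-Lipschitz gradients by truncating $\beta_k$ to enforce an angle condition. The bounds of [6] for the unmodified PRP method concern exact searches on strongly convex functions.

Our purpose is to determine the complexity of the PRP method with ATLS. Here such control is not available: we shall see that $\|d_k\|/\|g_k\|$ can grow geometrically for arbitrarily many iterations. We estimate instead the geometric mean

$$G_N=\Big(\prod_{k=1}^N\|g_k\|\Big)^{1/N}\ \ge\ \min_{k\le N}\|g_k\|.$$

For $f$ bounded below, the results are as follows.

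1) If $g$ has a concave modulus of continuity $\omega$ on the level set, then $G_N=O(\omega(N^{-1/2})+N^{-1/2})$ (Theorem 3.2). This contains the main theorem of [17] and needs neither of its two assumptions.

2) For $\omega(r)=Lr^\nu$, the resulting bound of $O(\epsilon^{-2/\nu})$ iterations is attained. If $\phi_k$ stays in a compact subset of $(0,\infty)$, the worst-case number of trial steps is $\Theta(\epsilon^{-4/\nu})$. The dimension is unrestricted here, and for $\nu=1$ the constant $L$ must exceed a threshold set by the parameters (Theorem 4.3).

3) A different last term in (1.5) lowers the iteration bound to $O(\epsilon^{-1-1/\nu})$ for globally Hölder gradients, without knowledge of $L$ or $\nu$ (Theorem 3.3). This is the order known for the gradient method [18]. For $\nu=1$, a rescaled initial step gives $O(\epsilon^{-2})$ evaluations with either search (Theorem 3.4), which is optimal in unrestricted dimension [3].

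4) Under the assumptions of [17] and the Kurdyka-Łojasiewicz (KL) property, the iterates produced with ATLS have finite length and converge to a stationary point (Theorem 3.5).

Section 2 states the algorithms and proves a product inequality on which all our upper bounds rest. Section 3 contains the convergence results, Section 4 the worst-case examples, and Section 5 some closing remarks.

## 2. ALGORITHMS AND THEIR PROPERTIES

**The initial step.** Fix $\eta>0$. We call $\phi_k>0$ *admissible* if

$$\phi_k\|d_k\|\ge\eta\|g_k\|\tag{2.1}$$

or

$$g(x_k+\phi_kd_k)^Td_k\ge\tfrac12g_k^Td_k.\tag{2.2}$$

The rule in [17] uses the model step

$$\hat\phi_k=\frac{-\varsigma\,g_k^Td_k}{d_k^T(g(x_k+\varsigma d_k)-g_k)}\qquad(\varsigma>0\text{ fixed})$$

when it reaches a fixed positive threshold, and $\phi_k=1$ otherwise. Hence $\phi_k\ge\phi_{\min}$ for some $\phi_{\min}>0$. Since (1.4) implies $\|d_k\|\ge c\|g_k\|$, every rule with such a lower bound satisfies (2.1) with $\eta=c\phi_{\min}$. We shall also use the admissible rule

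$$\phi_k=\begin{cases}\hat\phi_k,&\text{if }0<\hat\phi_k\le\eta\|g_k\|/\|d_k\|\text{ and }\hat\phi_k\text{ satisfies (2.2)},\\ \eta\|g_k\|/\|d_k\|,&\text{otherwise,}\end{cases}\tag{2.3}$$

which costs at most two gradient evaluations.

**A curvature-adapted decrease condition.** The last section of [17] suggests putting second order information into the last term of (1.5). We do this as follows. For a trial step with $y\ne0$, let $\bar s=(s^Ty)y/\|y\|^2$. Define

$$p=\begin{cases}\bar s,&\text{if }y\ne0\text{ and }\|g(x_k+\bar s)-g_k\|\ge\|y\|,\\ s,&\text{otherwise.}\end{cases}$$

In both cases

$$\|p\|\le\|s\|,\qquad\|g(x_k+p)-g_k\|\ge\|y\|.\tag{2.4}$$

The new condition, which costs one more gradient per trial, is

$$f(x_k+s)-f(x_k)\le\alpha g_k^Ts-\frac\mu2\|y\|\|p\|.\tag{2.5}$$

We first check that backtracking terminates. Put $q_k=\|g_k\|^2/\|d_k\|$.

**Lemma 2.1.** *If $g_k^Td_k<0$, then (1.5), (1.6) and (2.5) hold for all sufficiently small $t>0$.*

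*Proof.* As $t\to0$, we have $y\to0$ and $f(x_k+s)-f(x_k)=tg_k^Td_k+o(t)$. The last terms of (1.5) and (2.5) are $o(t)$, so both conditions hold for small $t$. The Cauchy-Schwarz inequality gives

$$(g^+)^Td^+\le-\big(1-\|y\|/q_k\big)\|g^+\|^2,\tag{2.6}$$

so (1.6) holds once $\|y\|\le(1-c)q_k$. $\square$

**Algorithm 1** (the method of [17], with any admissible initial step).

Step 0: Choose $x_1\in\mathbb R^n$, $\alpha\in[0,1/2)$, $c,\rho\in(0,1)$ and $\mu,\eta>0$. Set $d_1=-g_1$ and $k=1$.

Step 1: If $g_k=0$, stop. Otherwise choose an admissible $\phi_k$.

Step 2: Let $t_k=\rho^{j_k}\phi_k$, where $j_k\ge0$ is the least integer for which (1.5) and (1.6) hold.

Step 3: Compute $x_{k+1}$ and $d_{k+1}$ by (1.2) and (1.3), increase $k$ by one, and return to Step 1.

**Algorithm 2** (curvature-adapted search). Proceed as in Algorithm 1, with $0<\alpha<1/2$ and $0<\mu\le1-2\alpha$, and with (2.5) in place of (1.5).

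By Lemma 2.1, (1.6) and induction, both algorithms are well defined, satisfy (1.4), and decrease $f$ strictly.

A small change in the gradient turns the next PRP direction toward steepest descent. This property underlies the proofs in [7, 15, 17]. The next lemma is a quantitative form of it, valid for arbitrary step lengths.

**Lemma 2.2.** *Let (1.2) and (1.3) hold, with $g_1,\dots,g_N\ne0$. Define*

$$R_1=1,\qquad R_k=1+\frac{|\beta_k|\|d_{k-1}\|}{\|g_k\|}\quad(k\ge2),\qquad e_k=\frac{\|g_k\|}{R_k}+\|y_k\|.$$

*Then for $k\le N$,*

$$\frac{\|d_k\|}{\|g_k\|}\le R_k\le\prod_{i<k}\frac{e_i}{\|g_i\|},\tag{2.7}$$

*and*

$$\prod_{k=1}^N\|g_k\|\le\prod_{k=1}^Ne_k.\tag{2.8}$$

*Proof.* The first inequality in (2.7) is the triangle inequality. Together with (1.3), it gives for $k<N$

$$R_{k+1}\le1+\frac{\|y_k\|\|d_k\|}{\|g_k\|^2}\le1+\frac{R_k\|y_k\|}{\|g_k\|}=R_k\frac{e_k}{\|g_k\|}.$$

This proves the second inequality. Taking $k=N$ in it and multiplying by $1/R_N\le e_N/\|g_N\|$, we obtain (2.8). $\square$

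On a quadratic, (1.5) rejects the exact step whenever the curvature along $d_k$ is positive and less than $\mu/(1-2\alpha)$. Condition (2.5) does not have this defect.

**Theorem 2.3.** *Let $f$ be quadratic with positive definite Hessian $E$. Then $\phi_k=\hat\phi_k$ is admissible, and with this choice Algorithm 2 is the linear CG method and stops after at most $n$ iterations. Rule (2.3) makes this choice if $\lambda_{\min}(E)\ge1/\eta$.*

*Proof.* Here $\hat\phi_k=-g_k^Td_k/d_k^TEd_k$ is the exact step. For this step $(g^+)^Td_k=0$, so (2.2) and (1.6) hold. Since $y=Es$, the Cauchy-Schwarz inequality gives

$$\|E\bar s\|\ge\frac{y^TE\bar s}{\|y\|}=\frac{(y^TE^{-1}y)(y^TEy)}{\|y\|^3}\ge\|y\|.$$

Thus $p=\bar s$ and $\|y\|\|p\|=s^Ty$. Also $g_k^Ts=-s^Ty$ and $f(x_k+s)-f(x_k)=-s^Ty/2$. So (2.5) reduces to $\mu\le1-2\alpha$, and the exact step is accepted. The PRP method with exact steps on $f$ is the linear CG method. The last assertion follows from $\hat\phi_k\|d_k\|\le\|g_k\|/\lambda_{\min}(E)$. $\square$

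## 3. GLOBAL CONVERGENCE

Let $\Omega=\{x:f(x)\le f(x_1)\}$. By a *modulus* we mean a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We use two assumptions.

**Assumption A.** There is a finite $\Delta>0$ such that $f(x_1)-\inf f\le\Delta$.

**Assumption B.** There is a modulus $\omega$ such that

$$\|g(x)-g(x')\|\le\omega(\|x-x'\|)\tag{3.1}$$

for all $x,x'\in\Omega$. For Algorithm 2 we require (3.1) for all $x,x'\in\mathbb R^n$.

If $\Omega$ is bounded, both assumptions hold automatically for Algorithm 1. Indeed, $g$ is then bounded and uniformly continuous on the compact set $\Omega$, and we may take for $\omega$ the least concave majorant of its modulus of continuity.

Put $c_0=\min\{c/3,1-c\}$, $C_0=1+1/(c_0\rho)$, and

$$W(r)=\begin{cases}\omega(r)+(\mu+1/\eta)r&\text{for Algorithm 1},\\ \omega(r)+r/\eta&\text{for Algorithm 2}.\end{cases}$$

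The function $W$ is a concave increasing bijection of $[0,\infty)$.

**Lemma 3.1.** *Under Assumptions A and B, every iteration of either algorithm satisfies*

$$W(\|s_k\|)\ge c_0\rho\,q_k,\qquad e_k\le q_k+\|y_k\|\le C_0W(\|s_k\|).\tag{3.2}$$

*Proof.* Call $t>0$ *short* if $W(t\|d_k\|)\le c_0q_k$. We show that a short step passes the line search tests but is not admissible.

Let $t$ be short, and let $t_0$ be the largest number in $[0,t]$ such that $f(x_k+t'd_k)\le f(x_k)$ for all $t'\in[0,t_0]$. These points lie in $\Omega$, so (3.1) and (1.4) give

$$g(x_k+t'd_k)^Td_k\le g_k^Td_k+c_0\|g_k\|^2\le\tfrac23g_k^Td_k<0\qquad(0\le t'\le t_0).\tag{3.3}$$

The negative derivative at $t_0$ forces $t_0=t$. Hence

$$f(x_k+s)-f(x_k)\le\tfrac23g_k^Ts,\qquad\|y\|\le W(\|s\|)\le c_0q_k .$$

By (2.6), condition (1.6) holds. The last term of (1.5) in Algorithm 1, and that of (2.5) in Algorithm 2, has absolute value at most

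$$\tfrac12\|s\|W(\|s\|)\le\tfrac12c_0q_k\|s\|\le\tfrac16|g_k^Ts|.$$

Since $\alpha<\frac23-\frac16$, the decrease condition holds too. On the other hand, $t$ violates (2.2) by (3.3), and it violates (2.1) because $\|s\|/\eta\le c_0q_k\le c_0\|g_k\|/c<\|g_k\|$.

It follows that $t_k$ is not short if $j_k=0$, and $t_k/\rho$ is not short if $j_k>0$. In both cases concavity gives

$$W(\|s_k\|)\ge\rho W(\|s_k\|/\rho)\ge c_0\rho q_k.$$

The remaining inequalities follow from $\|g_k\|/R_k\le q_k$ and $\|y_k\|\le W(\|s_k\|)$. $\square$

We can now prove the main convergence theorem.

**Theorem 3.2.** *Let Assumptions A and B hold, and let $\{x_k\}$ be generated by Algorithm 1. If $g_1,\dots,g_N\ne0$, then*

$$\min_{k\le N}\|g_k\|\le G_N\le C_0\,W\Big(\sqrt{\frac{2\Delta}{\mu N}}\Big).\tag{3.4}$$

*Consequently a point with $\|g_k\|\le\epsilon$ is reached after at most*

$$\frac{2\Delta}{\mu\,[W^{-1}(\epsilon/C_0)]^2}\tag{3.5}$$

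*iterations. For $\omega(r)=Lr^\nu$ with $0<\nu\le1$, this is $O(\epsilon^{-2/\nu})$ as $\epsilon\to0$.*

*Proof.* Summing (1.5) gives

$$\sum_k\|s_k\|^2\le2\Delta/\mu.\tag{3.6}$$

By (2.8) and the arithmetic-geometric mean inequality, $G_N$ is at most the mean of $e_1,\dots,e_N$. Using (3.2), the concavity of $W$, and (3.6), we obtain

$$G_N\le\frac1N\sum_{k=1}^Ne_k\le C_0W\Big(\frac1N\sum_{k=1}^N\|s_k\|\Big)\le C_0W\Big(\sqrt{\frac{2\Delta}{\mu N}}\Big).\tag{3.7}$$

If $\|g_k\|>\epsilon$ for all $k\le N$, then $G_N>\epsilon$, so $N$ is less than (3.5). In the Hölder case, $W^{-1}(\epsilon/C_0)$ has order $\epsilon^{1/\nu}$. $\square$

*Remark 3.1.* In particular, Algorithm 1 either stops at a stationary point or satisfies (1.7), for every continuously differentiable $f$ with bounded $\Omega$.

For Algorithm 2, one factor $W^{-1}(\epsilon/C_0)$ in (3.5) is replaced by a multiple of $\epsilon$.

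**Theorem 3.3.** *Let Assumptions A and B hold, and put $\gamma=\min\{\alpha,\mu/2\}$. Algorithm 2 reaches a point with $\|g_k\|\le\epsilon$ after at most*

$$\frac{C_0\Delta}{\gamma\,\epsilon\,W^{-1}(\epsilon/C_0)}\tag{3.8}$$

*iterations. For $\omega(r)=Lr^\nu$ this is $O(\epsilon^{-1-1/\nu})$, and for $\nu=1$ it equals $C_0^2(L+1/\eta)\Delta/(\gamma\epsilon^2)$.*

*Proof.* The function $\Psi(z)=zW^{-1}(z)$ is convex and increasing, being a product of two nonnegative functions with these properties. Let $p_k$ be the vector $p$ of the accepted step. By (2.4) and (3.1), $\|p_k\|\ge W^{-1}(\|y_k\|)$. By (3.2), $\|s_k\|\ge W^{-1}(c_0\rho q_k)$. Hence (2.5) and (1.4) give

$$f(x_k)-f(x_{k+1})\ge\alpha cq_k\|s_k\|+\frac\mu2\|y_k\|\|p_k\|\ge\gamma\big(\Psi(c_0\rho q_k)+\Psi(\|y_k\|)\big).$$

Since $e_k\le C_0\max\{c_0\rho q_k,\|y_k\|\}$, the right side is at least $\gamma\Psi(e_k/C_0)$. Summing, and using Jensen's inequality and (2.8), we get

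$$\Delta\ge\gamma N\Psi\Big(\frac1{C_0N}\sum_{k=1}^Ne_k\Big)\ge\gamma N\Psi(G_N/C_0).$$

If $G_N>\epsilon$, this bounds $N$ by (3.8). $\square$

Next we count the work done by the line search. Iteration $k$ makes $j_k+1$ trials.

**Theorem 3.4.** *Let Assumptions A and B hold.*

(i) *Let $\omega(r)=Lr$, and write $W(r)=\Lambda r$. If either algorithm uses rule (2.3), then its first $N$ iterations satisfy*

$$\sum_{k=1}^Nj_k\le N\log_{1/\rho}(C_0\eta\Lambda).$$

*Thus $\|g_k\|\le\epsilon$ is reached with $O(\epsilon^{-2})$ evaluations of $f$ and $g$.*

(ii) *Let $\omega(r)=Lr^\nu$ with $0<\nu\le1$. If $\phi_k\le\phi_{\max}$ for all $k$, then Algorithm 1 reaches $\|g_k\|\le\epsilon$ with $O(\epsilon^{-4/\nu})$ trials.*

*Proof.* (i) By (2.3) and (3.2),

$$\rho^{-j_k}=\frac{\phi_k\|d_k\|}{\|s_k\|}\le C_0\eta\Lambda\frac{\|g_k\|}{e_k}.$$

Multiply over $k$ and apply (2.8).

(ii) Here $C$ denotes constants depending only on $L,\nu,\Delta,\phi_{\max}$ and the parameters. Suppose that $\|g_k\|>\epsilon$ for $k\le N$, where $\epsilon\le1$. Then $N\le C\epsilon^{-2/\nu}$ by Theorem 3.2. We have $W(r)\le Cr^\nu$ for $r\le\sqrt{2\Delta/\mu}$. So (2.7) and (3.7) give, for $k\le N$,

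$$\log R_k\le\frac1\epsilon\sum_{i=1}^Ne_i\le\frac{CN^{1-\nu/2}}\epsilon\le C\epsilon^{-2/\nu}.$$

By (3.2) and (3.6), $\|g_k\|/R_k\le C\|s_k\|^\nu$. Therefore

$$\rho^{-j_k}\le\frac{\phi_{\max}R_k\|g_k\|}{\|s_k\|}\le CR_k^{1+1/\nu}\epsilon^{1-1/\nu}.$$

Hence $j_k+1\le C\epsilon^{-2/\nu}$, and summing over $k\le N$ finishes the proof. $\square$

We turn to convergence of the whole sequence. The function $f$ has the *KL property* at $\bar x$ if there are $\delta>0$ and a continuous concave function $D$ on $[0,\delta)$ as follows: $D(0)=0$, the derivative $D'$ is continuous and positive on $(0,\delta)$, and

$$D'(f(x)-f(\bar x))\,\|g(x)\|\ge1\tag{3.9}$$

for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\delta$. Real analytic and semialgebraic functions have this property everywhere. By [2, Lemma 6], if $f$ is constant on a compact set and has the KL property at each of its points, then one pair $\delta,D$ serves on a neighborhood of the whole set.

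The usual KL argument [1, 2] bounds the gradient by a multiple of the step at every iteration. We have only the averaged substitute (2.8), but it suffices.

**Theorem 3.5.** *Suppose that $\Omega$ is bounded, that $g$ is Lipschitz continuous on $\Omega$, and that $f$ has the KL property at each point of $\Omega$. If Algorithm 1 does not stop, then $\sum_k\|s_k\|<\infty$ and $x_k$ converges to a point $x^*$ with $g(x^*)=0$.*

*Suppose further that (3.9) holds at $x^*$ with $D(z)$ a multiple of $z^{1-\theta}$. Then the convergence is R-linear for $\theta=1/2$, and $\|x_k-x^*\|=O(k^{-(1-\theta)/(2\theta-1)})$ for $1/2<\theta<1$.*

*Proof.* Put $\delta_k=f(x_k)-\lim_if(x_i)>0$. The set of limit points of $\{x_k\}$ is compact, $f$ is constant on it, and the distance from $x_k$ to it tends to zero. Hence there are $D$ and $k_0$ with $D'(\delta_k)\|g_k\|\ge1$ for $k\ge k_0$.

Write $W(r)=\Lambda r$ and $a=\mu/(4C_0^2\Lambda^2)$. By (1.5), (3.2), (2.8) and the arithmetic-geometric mean inequality,

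$$\sum_{k=1}^N\frac{\delta_k-\delta_{k+1}}{\|g_k\|^2}\ge2a\sum_{k=1}^N\frac{e_k^2}{\|g_k\|^2}\ge2aN.$$

Let $T(z)=\int_z^{\delta_{k_0}}D'(r)^2\,dr$. Since $D'$ is nonincreasing,

$$T(\delta_{N+1})\ge\sum_{k=k_0}^N(\delta_k-\delta_{k+1})D'(\delta_k)^2\ge2aN-O(1).$$

Thus $T$ is a decreasing bijection from $(0,\delta_{k_0}]$ onto $[0,\infty)$, and

$$\delta_k\le\bar\delta_k:=T^{-1}(ak)$$

for all large $k$. For such $k$, the concavity of $D$ gives

$$\frac\mu2D'(\bar\delta_k)\|s_k\|^2\le D'(\delta_k)(\delta_k-\delta_{k+1})\le D(\delta_k)-D(\delta_{k+1})$$

and

$$a=\int_{\bar\delta_k}^{\bar\delta_{k-1}}D'(r)^2\,dr\le D'(\bar\delta_k)\big(D(\bar\delta_{k-1})-D(\bar\delta_k)\big).$$

By the Cauchy-Schwarz inequality and these two estimates,

$$\sum_{i\ge k}\|s_i\|\le\Big(\sum_{i\ge k}D'(\bar\delta_i)\|s_i\|^2\Big)^{1/2}\Big(\sum_{i\ge k}\frac1{D'(\bar\delta_i)}\Big)^{1/2}\le\sqrt{\frac2{\mu a}}\,D(\bar\delta_{k-1}).\tag{3.10}$$

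So $x_k$ converges, and its limit is stationary by Theorem 3.2.

For the rates, repeat the argument with the given $D$. Then $\bar\delta_k$ decays geometrically if $\theta=1/2$, and $\bar\delta_k=O(k^{-1/(2\theta-1)})$ if $\theta>1/2$. Insert this in (3.10). $\square$

Theorem 3.5 of [17] proves (1.7) for a modified strong Wolfe-Powell search, assuming $g_k^Td_k\le0$. Lemma 2.2 improves that result as well, and only one side of the curvature condition is needed.

**Theorem 3.6.** *Let Assumptions A and B hold, and let $\lambda\in(0,1)$. Consider (1.2) and (1.3) with $g_k^Td_k\le0$, where each $t_k>0$ satisfies (1.5) and*

$$g_{k+1}^Td_k\ge\lambda g_k^Td_k-\mu t_k\|d_k\|^2.\tag{3.11}$$

*If $g_1,\dots,g_N\neq0$, then (3.4) holds with $4/(1-\lambda)$ in place of $C_0$ and with $W(r)=\omega(r)+\mu r$.*

*Proof.* Let $\pi_k=|g_k^Td_k|/\|d_k\|$, with $\pi_k=0$ if $d_k=0$. By (3.11),

$$(1-\lambda)\pi_k\le\|y_k\|+\mu\|s_k\|\le W(\|s_k\|).$$

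We have $\|g_1\|=\pi_1$, and for $k\ge2$,

$$\|g_k\|^2=-g_k^Td_k+\beta_k(g_{k-1}+y_{k-1})^Td_{k-1}\le R_k\|g_k\|\big(\pi_k+\pi_{k-1}+\|y_{k-1}\|\big).$$

Therefore

$$\sum_{k=1}^Ne_k\le2\sum_{k=1}^N(\pi_k+\|y_k\|)\le\frac4{1-\lambda}\sum_{k=1}^NW(\|s_k\|).$$

Since (3.6) still holds, we conclude as in (3.7). $\square$

## 4. WORST-CASE EXAMPLES

This section shows that the Hölder bounds of Theorems 3.2 and 3.4(ii) are attained. In our examples the iterates move along a gentle slope, while the gradient has a large transverse part that turns through an obtuse angle at each step. Formula (1.3) then amplifies the old direction instead of discarding it. We take $\mu=1$ in Subsections 4.1 and 4.2.

### 4.1. The test functions

Define

$$M=\frac8\rho,\quad m=\lceil4M\rceil+2,\quad Q=1+\frac1{8m},\quad\kappa=\frac{1-1/Q}3,\quad J=\max\Big\{4\sqrt m,\frac3\eta\Big\}.$$

Let $K\ge3$ be a large constant, to be chosen in Lemma 4.2 in terms of $\rho$ alone. Given $\epsilon>0$, put

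$$H=K\epsilon,\qquad A=JH,\qquad b=\rho\min\{1,\eta\}\epsilon.$$

Given also $h\in(0,b]$ and an integer $N\ge1$, put $U=H/\kappa+3H+3Nh$. For $u\in\mathbb R$, with $u_+=\max\{u,0\}$, define

$$\ell(u)=\max\{h,H-\kappa u_+\},\qquad\tau(u)=M\int_0^u\frac{dr}{\ell(r)}.$$

Let $I=\lceil\tau(U)\rceil$ and $\ell_i=\ell(\tau^{-1}(i))$. Choose unit vectors $w_0,\dots,w_I\in\mathbb R^{I+1}$ with

$$w_i^Tw_j=-\frac1{2m}\quad(1\le|i-j|\le m),\qquad w_i^Tw_j=0\quad(|i-j|>m).$$

They exist because the prescribed Gram matrix is diagonally dominant, hence positive semidefinite.

Fix three smooth functions on $\mathbb R$:

- $\psi\ge0$ vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\psi(z-i)=1$;
- $\chi$ has compact support, $|\chi(z)|\le|z|$, and $\chi(z)=z$ on $[-1,1]$;
- $\zeta$ takes values in $[0,1]$, vanishes on $(-\infty,-1]$, and equals $1$ on $[0,\infty)$.

Let $\sigma$ be the continuous function that equals $\ell$ on $[0,U]$, vanishes outside $(-2b,U+h)$, has $\sigma(-b)=2\epsilon$, and is affine on each of $[-2b,-b]$, $[-b,0]$ and $[U,U+h]$. For $x=(u,v)\in\mathbb R\times\mathbb R^{I+1}$, set

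$$f(x)=-\int_{-b}^u\sigma(r)\,dr+S(x)+\Gamma(x),\qquad x_1=(-b,0),\tag{4.1}$$

where

$$S(x)=A\,\zeta(u/b)\sum_{i=0}^I\psi(\tau(u)-i)\,\ell_i\,\chi(w_i^Tv/\ell_i),\qquad\Gamma(x)=\epsilon\Big(\sqrt{h^2+(\|x\|-2U)_+^2}-h\Big).$$

Call $i$ *active* at $u$ if $|\tau(u)-i|<1$. At most two indices are active, and only they contribute to $S$ and its derivatives. Since $|d\log\ell/d\tau|\le\kappa/M$, active indices satisfy

$$\tfrac23\ell(u)\le\ell_i\le\tfrac32\ell(u).\tag{4.2}$$

**Lemma 4.1.** *The function (4.1) is continuously differentiable and has bounded level sets. There is a constant $C'$, depending only on $\rho,\eta,K$, such that*

$$f(x_1)-\inf f\le C'\epsilon^2+3Nh^2,\qquad\|g(x)-g(x')\|\le C'\epsilon\min\{1,\|x-x'\|/h\}.$$

*Proof.* The first two terms of (4.1) are bounded, and $\Gamma\ge0$ is coercive, so the level sets are bounded. The first estimate follows from $f(x_1)=0$, $|S|\le AH\max|\chi|$, and

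$$\int_{-b}^\infty\sigma\le bH+H^2/\kappa+(3H+3Nh)h+h^2.$$

The gradient is continuous, and it is smooth off finitely many hyperplanes and one sphere. We have $\tau'=M/\ell$, $|\tau''|\le M\kappa/\ell^2$, and $1/b=O(1/\ell)$ because $\ell\le H$. By (4.2) and the product rule, the first derivatives of $S$ have norm $O(A)$, and its second derivatives have norm $O(A/\ell)=O(\epsilon/h)$. The other two terms of (4.1) also have first derivatives $O(\epsilon)$ and second derivatives $O(\epsilon/h)$. These bounds give the second estimate. $\square$

For $u\in[0,U]$, let $w(u)=\sum_{i=0}^I\psi(\tau(u)-i)w_i$. This is a convex combination of two consecutive vectors $w_i$, so

$$\tfrac12\le\|w(u)\|\le1.\tag{4.3}$$

Since $\ell$ is nonincreasing and $\kappa$-Lipschitz,

$$\ell(u)/Q\le\ell(u')\le\ell(u)\qquad\text{if }0\le u'-u\le3\ell(u).\tag{4.4}$$

Now let $u,u'\in[0,U]$ satisfy $\rho\ell(u)/4\le u'-u\le3\ell(u)$. Then

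$$2\le\tau(u')-\tau(u)\le m-2,\qquad w(u)^Tw(u')=-\frac1{2m}.\tag{4.5}$$

The first relation follows from (4.4), $M\rho/4=2$ and $3MQ\le m-2$. It implies that an index active at $u'$ exceeds an index active at $u$ by a number between $1$ and $m$, which gives the second.

### 4.2. The behavior of Algorithm 1

**Lemma 4.2.** *Let $K$ be sufficiently large in terms of $\rho$. Apply Algorithm 1 to (4.1), with $\mu=1$ and any admissible initial steps. Then $\|g_k\|>\epsilon$ for $1\le k\le N$, and $t_k\le Q^{2-k}$ for $2\le k\le N$.*

*Proof.* Write $x_k=(u_k,v_k)$. We describe a trial by the increment $\xi$ of its first coordinate. In this proof $C$ denotes constants depending only on $\rho$. Note that (1.6) holds whenever

$$(g^+)^Ty\ge0\quad\text{and}\quad(g^+)^Td_k\le0.\tag{4.6}$$

*Step 1: the first iteration.* We have $g_1=(-2\epsilon,0)$. The trials therefore lie on the axis $v=0$, where $S=0$.

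Let $0<\xi\le\epsilon$. Since $\sigma\ge2\epsilon$ on $[-b,\epsilon]$, the function decreases by at least $2\epsilon\xi$, so (1.5) holds. Also $(g^+)^Td_1\le g_1^Td_1<0$ and $\|g^+\|\ge\|g_1\|$, so (4.6) holds and (2.2) fails. Thus the first trial has $\xi\ge\min\{1,2\eta\}\epsilon$, and a step accepted after backtracking has $\xi>\rho\epsilon$. In both cases the accepted step has $\xi\ge b$.

Trials with $\xi>2H$ violate (1.5), because $\sigma\le H$ and $\Gamma\ge0$. Hence $0\le u_2\le2H$, $v_2=0$, and $g_2=(-\ell(u_2),Aw(u_2))$.

*Step 2: the induction hypothesis.* Let $2\le k\le N$, and assume that

$$g_i=(-\sigma_i,Aw(u_i)),\quad0<\sigma_i\le2H\qquad(2\le i\le k),\tag{4.7}$$

$$\rho\ell(u_i)/4\le u_{i+1}-u_i\le3\ell(u_i)\qquad(2\le i<k).\tag{4.8}$$

Step 1 establishes this for $k=2$. Put $\bar\ell=\ell(u_k)$. By (4.4) and (4.8), and since $\ell=h$ on $[H/\kappa,\infty)$,

$$\bar\ell\ge HQ^{1-k},\qquad u_k+3\bar\ell\le H/\kappa+3H+3(k-1)h\le U.\tag{4.9}$$

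*Step 3: the directions.* The PRP recurrence can be written as

$$\frac{d_i}{\|g_i\|^2}=-\frac{g_i}{\|g_i\|^2}+B_i\frac{d_{i-1}}{\|g_{i-1}\|^2},\qquad B_i=1-\frac{g_i^Tg_{i-1}}{\|g_i\|^2}.$$

The choice of $J$ gives $4H^2\le A^2/(4m)$. By (4.3) and (4.7), $A^2/4\le\|g_i\|^2\le2A^2$ for $2\le i\le k$. Since $g_2^Tg_1\le4H^2$, we have $B_2\ge1/2$. For $3\le i\le k$, (4.5) gives

$$g_i^Tg_{i-1}\le4H^2-\frac{A^2}{2m}\le-\frac{A^2}{4m},\tag{4.10}$$

so $B_i\ge Q$.

Let $P_i$ be the first coordinate of $d_i/\|g_i\|^2$. Then $P_1=1/(2\epsilon)$ and $P_i\ge B_iP_{i-1}$, so

$$P_i\ge\frac{Q^{i-2}}{4\epsilon}\qquad(2\le i\le k).\tag{4.11}$$

Write $d_i/\|g_i\|^2=P_i(1,z_i)$. Then $z_1=0$ and

$$z_i=\frac{B_iP_{i-1}}{P_i}z_{i-1}-\frac{A\,w(u_i)}{P_i\|g_i\|^2}.$$

The coefficient of $z_{i-1}$ lies in $(0,1]$. Hence, for $j\le k$,

$$z_j=-\sum_{i=2}^ja_{ji}w(u_i),\qquad0\le a_{ji}\le\frac{16\epsilon}AQ^{2-i}.\tag{4.12}$$

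In particular, $\|z_j\|\le C/K\le1$ for large $K$.

*Step 4: the function along the search ray.* The trial points are $x(\xi)=(u_k+\xi,v_k+\xi z_k)$. An index $l$ that is active somewhere on this ray satisfies $l>\tau(u_k)-1$. By (4.5), $\tau(u_i)\le\tau(u_k)-2m$ for $2\le i\le k-m$, so $w_l^Tw(u_i)=0$ for these $i$. From (4.12) and (4.9) we get

$$w_l^Tz_j=0\quad(j\le k-m),\qquad A|w_l^Tz_j|\le C\epsilon Q^{-k}\le C\bar\ell/K\quad(j\le k).$$

Now $v_k=\sum_{j=2}^{k-1}(u_{j+1}-u_j)z_j$, and $u_{j+1}-u_j\le3Q^m\bar\ell$ for the terms with $j>k-m$. Therefore

$$A|w_l^T(v_k+\xi z_k)|\le C\bar\ell(\bar\ell+\xi)/K\qquad(\xi\ge0).\tag{4.13}$$

Since $|\chi(z)|\le|z|$, the same bound holds for $|S(x(\xi))|$.

Put $F(\xi)=f(x(\xi))$, and consider $0\le\xi\le3\bar\ell$. The point $x(\xi)=(u,v)$ satisfies $\|v\|\le u\le U$, so $\Gamma$ vanishes near it. By (4.2), (4.4), (4.13) and $A\ge\bar\ell$, the active indices satisfy $|w_l^Tv|<\ell_l$ for large $K$. Thus

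$$g(x(\xi))=\big(-\ell(u)+Aw'(u)^Tv,\ Aw(u)\big).$$

Both $A|w'(u)^Tv|$ and $A|w(u)^Tz_k|$ are at most $C\bar\ell/K$, while $\frac{15}{16}\bar\ell\le\ell(u)\le\bar\ell$. So for large $K$, the gradient $g(x(\xi))$ has the form (4.7), and

$$-\tfrac98\bar\ell\le F'(\xi)\le-\tfrac78\bar\ell\qquad(0\le\xi\le3\bar\ell).\tag{4.14}$$

*Step 5: the line search.* Note that $\xi\le\|s\|\le\sqrt2\,\xi$. We make three observations.

First, every trial with $\xi>3\bar\ell$ is rejected. Indeed, $\sigma\le\bar\ell$ on $[u_k,\infty)$ and $\Gamma\ge0=\Gamma(x_k)$. The bound on $S$ therefore gives, for large $K$,

$$F(\xi)-F(0)\ge-\tfrac32\bar\ell\xi>-\tfrac12\|s\|^2.$$

Second, every trial with $\rho\bar\ell/4\le\xi\le\bar\ell/4$ passes both tests. By (4.14),

$$F(\xi)-F(0)-\alpha\xi F'(0)\le-\tfrac5{16}\bar\ell\xi\le-\xi^2\le-\tfrac12\|s\|^2,$$

which is (1.5). The computation (4.10) gives $(g^+)^Tg_k<0$, and (4.14) gives $(g^+)^Td_k<0$. So (4.6) holds.

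Third, the initial trial has $\xi\ge\bar\ell$. Condition (2.2) fails on $[0,3\bar\ell]$ by (4.14), and (2.1) forces $\sqrt2\,\xi\ge\eta A/2\ge3H/2$.

Backtracking cannot jump over the interval $[\rho\bar\ell/4,\bar\ell/4]$. Hence the accepted increment lies in $[\rho\bar\ell/4,3\bar\ell]$, and (4.7) and (4.8) hold for $k+1$. This completes the induction.

Finally, $\|g_1\|=2\epsilon$ and $\|g_k\|\ge A/2>\epsilon$ for $2\le k\le N$. For these $k$, (4.11) gives

$$t_k=\frac{u_{k+1}-u_k}{P_k\|g_k\|^2}\le\frac{48H\epsilon}{A^2}Q^{2-k}\le Q^{2-k}.\qquad\square$$

### 4.3. The lower bounds

Let $\mathcal F(\omega,\Delta)$ be the class of pairs $(f,x_1)$, in all dimensions, such that $f$ has bounded level sets, $f(x_1)-\inf f\le\Delta$, and (3.1) holds on the whole space.

**Theorem 4.3.** *Fix the parameters of Algorithm 1. There is a constant $C_1$, depending only on them, such that the following holds for every admissible rule for the initial steps.*

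(i) *Let $\omega$ be a modulus, and let $\epsilon,h,\Delta>0$ satisfy $\omega(h)\ge C_1\epsilon$, $h\le\epsilon/C_1$ and $C_1\epsilon^2\le\Delta$. Then on some member of $\mathcal F(\omega,\Delta)$, Algorithm 1 has $\|g_k\|>\epsilon$ for all $k\le\Delta/(6\mu h^2)$.*

(ii) *Let $\omega(r)=Lr^\nu$, where either $0<\nu<1$ and $L>0$, or $\nu=1$ and $L\ge C_1^2$. As $\epsilon\to0$, the worst-case number of iterations needed on $\mathcal F(\omega,\Delta)$ to reach $\|g_k\|\le\epsilon$ is $\Theta(\epsilon^{-2/\nu})$.*

(iii) *In the setting of* (ii), *suppose that $\phi_k\ge\phi_{\min}>0$, as for the rule of [17]. Then the worst-case number of trials is at least of order $\epsilon^{-4/\nu}$. If also $\phi_k\le\phi_{\max}$, it is $\Theta(\epsilon^{-4/\nu})$.*

*Proof.* Replacing $(f,\epsilon,\eta,\mu,\phi_k)$ by $(f/\mu,\epsilon/\mu,\mu\eta,1,\mu\phi_k)$ leaves the iterates unchanged and multiplies $t_k$ by $\mu$. We may therefore assume $\mu=1$.

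For (i), take $C_1\ge\max\{2,2C',\epsilon/b\}$, noting that $\epsilon/b$ depends only on the parameters. Let $N=\lfloor\Delta/(6h^2)\rfloor$. Then $N\ge1$ and $h\le b$. By concavity and monotonicity, $\omega(r)\ge\omega(h)\min\{1,r/h\}$. So Lemma 4.1 shows that (4.1) belongs to $\mathcal F(\omega,\Delta)$, and Lemma 4.2 gives the conclusion.

For (ii), take $h=(C_1\epsilon/L)^{1/\nu}$. The conditions of (i) hold for small $\epsilon$, and $N$ has order $\epsilon^{-2/\nu}$. The upper bound is Theorem 3.2.

For (iii), use the same example. Lemma 4.2 gives $\rho^{j_k}=t_k/\phi_k\le Q^{2-k}/\phi_{\min}$ for $2\le k\le N$. Hence

$$\sum_{k=1}^Nj_k\ge\frac{\log Q}{2\log(1/\rho)}N^2-O(N).$$

The upper bound is Theorem 3.4(ii). $\square$

## 5. FINAL REMARKS

For Lipschitz gradients, the algorithm of Wei, Li and Qi has an iteration bound of order $\epsilon^{-2}$, although it never restarts and its directions can be almost orthogonal to the gradient. Its line search has two worst-case weaknesses. An initial step that ignores the length of $d_k$ can square the number of evaluations, and a fixed quadratic term in (1.5) gives the exponent $2/\nu$ rather than $1+1/\nu$. Rule (2.3) removes the first weakness for Lipschitz gradients, and condition (2.5) removes the second. Neither changes the PRP formula.

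Several questions are not settled here. We have proved $\lim\|g_k\|=0$ only under the hypotheses of Theorem 3.5. The dimension of our examples grows as $\epsilon\to0$, so better bounds may hold in a fixed dimension. We have not shown that (3.8) is optimal for $\nu<1$, and Algorithm 2 has not been tested numerically.
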